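# PiLa: Decentralized Linear Learning at Cube-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is trained over a network, most communication rounds are spent waiting for information to cross the graph. We study the problem class of CoLa (He, Bian and Jaggi, 2018), with the same assumptions on the objective and the same message size. We propose PiLa, an algorithm that needs $\tilde O(D+D^{2/3}\kappa^{1/3})$ rounds for strongly convex objectives. Here $D$ is the network diameter and $\kappa$ is the condition number measured in the Frobenius norm of the data. In terms of the spectral gap, the leading term is $(\kappa/(1-\beta))^{1/3}$, where accelerated methods have a square root. For general convex objectives the rate is $\tilde O(1/T^3)$. We prove that these exponents are optimal on every graph, among randomized protocols that multiply a bounded number of vectors by the local data in each round. PiLa routes along a spanning tree and, unless the separable term is quadratic, shares a random sample of the data columns.

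## 1 Introduction

Training data is often spread over many devices that can talk only to their neighbors. The number of communication rounds is then the main cost of learning. For generalized linear models, CoLa [1] needs a number of rounds that is linear in a condition number and quadratic in the inverse spectral gap. Later methods reduce both dependencies to square roots, which matches the lower bounds for methods that exchange gradients.

These bounds are products: a number of iterations, multiplied by the time needed to cross the network. However, a network that delivers one vector in $D$ rounds can deliver $m$ vectors in $O(D+m)$ rounds. We use this spare capacity to spread a pool of $m$ data vectors. With the pool, about $\sqrt{\kappa/m}$ network-wide sums suffice for training. Balancing $m+D\sqrt{\kappa/m}$ gives $D^{2/3}\kappa^{1/3}$.

**Contributions.** We improve both convergence theorems of [1].

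- *Faster rates:* PiLa converges linearly in $\tilde O(D+D^{2/3}\kappa^{1/3})$ rounds for strongly convex objectives, and at rate $\tilde O(1/T^3)$ for general convex ones (Theorems 1 and 2).
- *Same problem class:* The separable terms may be non-smooth and known only to their owners. The partition is arbitrary, no statistical assumption is made, and the output has a duality gap certificate.
- *Optimality:* A lower bound matches both rates up to logarithms on every graph. It makes no span assumption, and it allows randomization and messages of any length (Theorem 3).

### 1.1 Problem statement

**Setup.** As in [1], we consider the dual pair

$$\min_{x\in\mathbb R^n}\Big[F_A(x):=f(Ax)+\sum_i g_i(x_i)\Big],\tag{A}$$

$$\min_{w\in\mathbb R^d}\Big[F_B(w):=f^*(w)+\sum_i g_i^*(-A_i^\top w)\Big].\tag{B}$$

The matrix $A\in\mathbb R^{d\times n}$ is nonzero and has columns $A_i$. The function $f$ is convex, $1/\tau$-smooth and known to all nodes. Each $g_i$ is closed, convex and finite at $0$. We measure accuracy by the duality gap

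$$G(x):=F_A(x)+F_B(\nabla f(Ax))\ \ge\ F_A(x)-\min F_A .$$

This is the decentralized gap of [1] when every node holds $Ax$, as it does for our outputs.

**Data partitioning.** The columns are split among $K\ge2$ nodes. Node $k$ holds a block $A_{[k]}$ and the corresponding $g_i$. When the $g_i$ are $\mu$-strongly convex, we write

$$\kappa:=\frac{\|A\|_F^2}{\tau\mu},\qquad \kappa_{\rm loc}:=\frac{K\max_k\|A_{[k]}\|^2}{\tau\mu},\qquad \kappa_{\rm op}:=\frac{\|A\|^2}{\tau\mu}.$$

For unit columns and equal blocks, $\kappa_{\rm op}\le\kappa_{\rm loc}\le\kappa=n/(\tau\mu)$. All three then have the same order if, for example, the mean column has constant norm.

**Network topology.** The nodes form a connected undirected graph of diameter $D$. In one round, each node may send $O(d)$ numbers to each neighbor. Any mixing matrix on the graph with spectral gap $1-\beta=:1/\chi$ satisfies $D=O(\sqrt\chi\log K)$, see Appendix B. We count rounds, and assume that scalar problems in one $g_i$ and data-free problems in $f$ are solved exactly.

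### 1.2 Related work

The table lists round complexities for strongly convex $g_i$, without logarithms. The last column specializes to a ring with unit columns, equal blocks and $\kappa\ge K$.

| Method | Rounds | On a ring |
|---|---|---|
| CoLa [1] | $\chi^2\kappa_{\rm loc}$ | $K^4\kappa$ |
| DCPA [2], as tabulated in [3] | $\chi\kappa_{\rm loc}$ | $K^2\kappa$ |
| MiD2A [3] | $\sqrt{\chi\kappa_{\rm loc}}$ | $K\kappa^{1/2}$ |
| Acceleration on a tree [4], or with multi-consensus [5] | $D\sqrt{\kappa_{\rm op}}$, or $\sqrt{\chi\kappa_{\rm op}}$ | $K\kappa^{1/2}$ |
| [6] run on a tree, quadratics only | $D\kappa^{1/3}$ | $K\kappa^{1/3}$ |
| **PiLa** | $D+D^{2/3}\kappa^{1/3}$ | $K^{2/3}\kappa^{1/3}$ |

Rates that exploit a Frobenius or Schatten bound are known for quadratics [6] and for bilinear games [7]. They count sequential queries, each of which costs about $D$ rounds on a network. The communication lower bounds of [4, 8] restrict the vectors that a node may generate. PiLa does not obey these restrictions, and no method that does can attain its rate (Remark 1).

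The closest work to our upper bound is that of Jin, Karmarkar, Sidford and Wang [9]. They show that variance-reduced methods can reuse one sample across outer iterations. The trade-off between $m$ sampled functions and about $\sqrt{\kappa/m}$ full gradients is theirs. We turn it into a round bound by pipelining. A private $g_i$ need not have a finite description, so it cannot be sent, and we replace it by short unbiased tables.

The other ingredients are proximal SVRG [10], accelerated proximal point iterations [11, 12], quantization to powers of two [13], and randomly shifted rounding as a way to reuse randomness [14]. Moving extra samples between machines to save rounds also appears in [15].

For linear systems, lower bounds without a span assumption count the total number of matrix–vector products [6, 16]. We need a bound on the number of alternations between two nodes, valid even when they query a constant fraction of all directions. Our proof uses an averaging identity for unitary matrices that is familiar from scattering theory [17].

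## 2 The decentralized algorithm: PiLa

Let the $g_i$ be $\mu$-strongly convex, and define

$$\phi(u):=\sum_i g_i^*(-A_i^\top u),\qquad \xi_i(u):=(g_i^*)'(-A_i^\top u),\qquad S:=\tau\kappa .$$

Then $F_B=f^*+\phi$ and $\nabla\phi(u)=-A\xi(u)$. A gradient of $\phi$ therefore costs one network-wide sum. The parameters are

$$\Lambda=4d(1+\kappa),\qquad N=2+(\kappa/D)^{1/3},\qquad \lambda=\tau N^2/2,$$

$$m=\lceil 2^{13}\kappa/N^2\rceil,\qquad t_*=\lceil4N\ln\Lambda\rceil,\qquad J=\lceil\log_2(6t_*N^2\Lambda^4)\rceil .$$

PiLa starts at $x=0$ and repeats the stage in Algorithm 1. A stage applies momentum to an approximation $\tilde P$ of the map

$$P(c):=\arg\min_u\Big\{F_B(u)+\frac\lambda2\|u-c\|^2\Big\}.$$

All nodes keep identical copies of the dual iterates. To *publish* a quantity means to deliver it to every node.

> **Algorithm 1: one stage of PiLa (Pipelined Linear Learning)**
>
> **Input:** the current point $x$.
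>
> 1. Compute $w_0=\nabla f(Ax)$ and $\Delta=G(x)$, and stop if $\Delta=0$. Set $c_0=w_0$, $\rho=\sqrt{\Delta/\tau}$ and $\delta=\rho/(3N^2\Lambda^2)$. Let $\mathcal B$ be the ball of radius $6\rho$ around $w_0$.
> 2. Draw a pool of $J$ batches, each of $m$ pairs $(i,\omega)$. Index $i$ has probability $\pi_i=\|A_i\|^2/\|A\|_F^2$, and $\omega$ is uniform on $(0,1]$. All draws are independent. Publish the pairs and their columns $A_i$.
> 3. For $t=0,\dots,t_*-1$, set
> $$w_{t+1}=\mathrm{rd}_t\big(\tilde P(c_t)\big),\qquad c_{t+1}=w_{t+1}+\tfrac{N-1}{N+1}(w_{t+1}-w_t).$$
> 4. Return whichever of $x$ and $\xi(w_{t_*})$ has the smaller gap.

**Shifted rounding.** Let $\zeta_t$ be a fresh public uniform variable on $[0,1)$. Coordinatewise,

$$\mathrm{rd}_t(u):=\frac{\delta}{\sqrt d}\Big\lfloor\frac{\sqrt d}{\delta}\,u+\zeta_t\Big\rfloor .$$

With high probability this erases the dependence of the iterates on the pool, so one pool serves the whole stage.

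**Tables for the private functions.** For a sampled column put $B_i=12\rho\|A_i\|/\mu$, and consider the levels $0$ and $\pm2^{-j}B_i$ for $j=0,\dots,J$. For $s$ between consecutive levels $l<l'$, let $Q_{i,\omega}(s)=l'$ if $s\ge l+\omega(l'-l)$, and $Q_{i,\omega}(s)=l$ otherwise. Values outside $[-B_i,B_i]$ are clipped.

Given an anchor $y\in\mathbb R^d$, the function

$$s\mapsto Q_{i,\omega}\big((g_i^*)'(s)-\xi_i(y)\big)$$

is nondecreasing and right-continuous, with values among $2J+3$ known levels. It is therefore determined by $2J+2$ breakpoints in $[-\infty,\infty]$, which we call its *table*. The finite breakpoints are one-sided derivatives of $g_i$. Any node that has $A_i$ and the table can evaluate $Q_{i,\omega}(\xi_i(u)-\xi_i(y))$ for every $u$.

> **Algorithm 2: the map $\tilde P(c)$**
>
> Set $y=w_0$. For each of the $J$ batches, in order:
>
> 1. Compute $\nabla\phi(y)$ and publish the tables of the batch for the anchor $y$.
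> 2. Set $u_0=y$. For $j=1,\dots,m$, with $(i,\omega)$ the $j$-th pair of the batch, compute without communication
> $$\hat g_j=\nabla\phi(y)-\pi_i^{-1}A_i\,Q_{i,\omega}\big(\xi_i(u_{j-1})-\xi_i(y)\big),$$
> $$u_j=\arg\min_{u\in\mathcal B}\Big\{f^*(u)+\tfrac\lambda2\|u-c\|^2+\langle\hat g_j,u\rangle+128S\|u-u_{j-1}\|^2\Big\}.$$
> 3. Replace $y$ by $\frac1m\sum_{j=1}^m u_j$.
>
> Return $y$.

**Small dimension.** If $d<N\ln\Lambda$, the tables would dominate the cost. In that case Steps 2–4 of Algorithm 1 are replaced by the cutting-plane routine of Lemma 7.

**Extension without shared columns.** If the $g_i$ are quadratic, the pool can consist of Gaussian combinations of all the columns, and no tables are needed (Appendix E). This covers any smooth loss with an L2 penalty and partitioned features.

## 3 On the convergence of PiLa

Both rates follow from a bound for one stage. Proofs are in Appendices C and D, and all implied constants are absolute.

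**Lemma 1.** *A stage takes $O(DN\log^2\Lambda)$ rounds, and its output $x^+$ satisfies $\mathbb E\,G(x^+)\le2G(x)/\Lambda$.*

### 3.1 Linear rate for strongly convex objectives

**Theorem 1 (Strongly convex $g_i$).** *Let $f$ be $1/\tau$-smooth, let every $g_i$ be $\mu$-strongly convex, and let $0<\varepsilon\le G(0)$. After*

$$T=O\Big(\big(D+D^{2/3}\kappa^{1/3}\big)\,\log\Lambda\,\log\frac{\Lambda\,G(0)}{\varepsilon}\Big)$$

*rounds, where $\Lambda=4d(1+\kappa)$, the output of PiLa satisfies $\mathbb E\,G(x)\le\varepsilon$. In particular,*

$$T=\tilde O\Big(\frac1{\sqrt{1-\beta}}+\Big(\frac{\kappa}{1-\beta}\Big)^{1/3}\Big).$$

The term $D^{2/3}\kappa^{1/3}$ is below the accelerated bound $D\sqrt{\kappa_{\rm op}}$ whenever the stable rank $\|A\|_F^2/\|A\|^2$ is below $D\sqrt{\kappa_{\rm op}}$. Running the two methods in alternate rounds gives the smaller bound on every instance.

### 3.2 Sublinear rate for general convex objectives

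**Theorem 2 (Non-strongly convex case).** *Let $f$ be $1/\tau$-smooth, let every $g_i$ have $L$-bounded support, and let $0<\varepsilon\le G(0)$. Put*

$$\kappa_\varepsilon:=\frac{nL^2\|A\|_F^2}{\tau\varepsilon},\qquad\Lambda_\varepsilon:=4d(1+\kappa_\varepsilon).$$

*Run PiLa with $g_i(s)+\frac{\varepsilon}{2nL^2}s^2$ in place of $g_i(s)$. After*

$$T=O\Big(\big(D+D^{2/3}\kappa_\varepsilon^{1/3}\big)\,\log\Lambda_\varepsilon\,\log\frac{\Lambda_\varepsilon G(0)}{\varepsilon}\Big)$$

*rounds, the gap of the original problem satisfies $\mathbb E\,G(x)\le\varepsilon$.*

After an initial $\tilde O(D)$ rounds, the attainable gap is thus $\tilde O\big(D^2nL^2\|A\|_F^2/(\tau T^3)\big)$. The bound in [1] decays as $1/T$, and acceleration on a tree gives $D^2nL^2\|A\|^2/(\tau T^2)$.

### 3.3 Matching lower bounds

In a *product protocol*, node $k$ knows the graph, $f$, its own $g_i$, and the Gram matrix $A_{[k]}^\top A_{[k]}$. In each round it may multiply two vectors of its choice by $A_{[k]}$ or $A_{[k]}^\top$, and then send messages to its neighbors. Computation, randomness and message length are unrestricted.

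CoLa with an exact local solver is a product protocol, since its subproblem is determined by the Gram matrix and one product. PiLa is one too, since reading a column takes one product.

**Theorem 3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. For every connected graph of diameter $D$ and every integer $T\ge D$, there are an $\varepsilon\ge cD/T$ and two distributions over problems (A), with $d=n\le CT$ and $F_A(0)=1/2$:*

*(a) ridge regression problems with $\kappa\le CT^3/D^2$;*

*(b) box-constrained least-squares problems with $\kappa_\varepsilon\le CT^3\log(2T)/D^2$.*

*On each distribution, the output $\hat x$ of every $T$-round product protocol satisfies $\mathbb E[F_A(\hat x)-\min F_A]\ge\varepsilon$.*

Part (a) says that $\Omega(D^{2/3}\kappa^{1/3})$ rounds are necessary. On both distributions, Theorems 1 and 2 reach accuracy $\varepsilon/2$ in $T\operatorname{polylog}(T)$ rounds. The additive term $D$ is also necessary, since the optimal variables of one node can depend on data at distance $D$.

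**Remark 1.** Under the restrictions of [4, 8], the factor $D$ cannot be reduced. Consider the standard chain

$$F_A(x)=\tfrac12(x_1-1)^2+\tfrac12\sum_{j<n}(x_{j+1}-x_j)^2+\tfrac1{4n^2}\|x\|^2 .$$

It has $\kappa\le4n^3$ and $\min F_A\le1/(4n)$, while $x_n=0$ forces $F_A(x)\ge1/(2n)$. Place the odd and even columns at distance $D$. A method that activates a variable only after a nonzero gradient has reached it needs $(n-1)D=\Omega(D\kappa^{1/3})$ rounds. PiLa is faster by a factor $D^{1/3}$, up to logarithms.

## 4 Discussion and conclusions

For product protocols, decentralized linear learning has worst-case round complexity $\tilde\Theta(D+D^{2/3}\kappa^{1/3})$, and messages of $O(d)$ numbers suffice to attain it.

The speed-up has costs that CoLa does not have. PiLa uses a fixed spanning tree and proximal steps for $f^*$, and we make no claim about node failures. For non-quadratic $g_i$ it discloses sampled columns, at most one per round on average. The constants are not optimized, and we report no experiments. It remains open whether the logarithms can be removed, and whether Theorem 3 holds when only the number of transmitted bits is limited.

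# Appendix

## A Definitions

A function is *$S$-smooth* if its gradient is $S$-Lipschitz. It is *$\mu$-strongly convex* if it stays convex after subtracting $\frac\mu2\|\cdot\|^2$. A closed proper convex function is $\mu$-strongly convex exactly when its conjugate is $1/\mu$-smooth. The function $g_i$ has *$L$-bounded support* if its domain lies in $[-L,L]$. We write

$$\mathcal D_\phi(u,u')=\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle .$$

## B Graph topology

We fix a breadth-first spanning tree. It has depth at most $D$ and is built once in $O(D)$ rounds [18].

**Lemma 2.** *Any $q$ network-wide sums of vectors in $\mathbb R^d$ can be delivered to all nodes in $O(D+q)$ rounds. Any $M$ numbers, labelled $1,\dots,M$ and held by arbitrary nodes, can be published in $O(D+M/d)$ rounds.*

*Proof.* For sums, each node forwards its $j$-th partial sum once its children have sent theirs, and the results stream back down. For publishing, split the labels by their residue modulo $d$, and give each class one slot per message. Greedy forwarding brings $q$ items to the root in at most $D+q$ rounds [18], and streaming them down takes as long. ∎

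To sample columns, one pass up and down the tree assigns to column $i$ a subinterval of $[0,1]$ of length $\pi_i$, known to its owner. One node then draws and publishes the required uniform variables.

To compare $D$ with $\beta$, let $\mathcal W$ be a symmetric doubly stochastic matrix supported on the graph, whose nontrivial eigenvalues lie in $[-\beta,\beta]$. The rescaled Chebyshev polynomial $p_j$ of degree $j$ has $p_j(1)=1$ and $|p_j|\le2^{1-j\sqrt{1-\beta}}$ on $[-\beta,\beta]$. Once this bound is below $1/K$, every entry of $p_j(\mathcal W)$ is positive, so $D\le j$. Hence $D=O(\sqrt\chi\log K)$.

## C Proofs of the upper bounds

Section C.1 collects basic facts, Section C.2 analyzes one stage, and Section C.3 derives the theorems. We condition on the input of the stage and write $w^\star$ for the minimizer of $F_B$.

### C.1 Observations and properties

**Lemma 3.**

*(a) $\phi$ is convex and $S$-smooth, and $\mathcal D_\phi(u,u')\ge\frac\mu2\|\xi(u)-\xi(u')\|^2$.*

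*(b) $F_B(w_0)-F_B(w^\star)\le\Delta$ and $\|w_0-w^\star\|\le\sqrt2\rho$.*

*(c) If $\|u-w^\star\|\le4\rho/\Lambda^2$, then $G(\xi(u))\le\Delta/\Lambda$.*

*Proof.* Part (a) holds because each $g_i^*$ is convex and $1/\mu$-smooth, and $\|A\|^2/\mu\le S$. Part (b) follows from weak duality and the $\tau$-strong convexity of $F_B$.

For (c), put $w=\nabla f(A\xi(u))$. The Fenchel equalities for $f$ and the $g_i$ give

$$G(\xi(u))=\phi(w)-\phi(u)+\langle A\xi(u),w-u\rangle=\mathcal D_\phi(w,u)\le\tfrac S2\|w-u\|^2 .$$

The optimality condition for $w^\star$ reads $w^\star=\nabla f(A\xi(w^\star))$. Hence $\|w-w^\star\|\le\kappa\|u-w^\star\|$, and

$$G(\xi(u))\le\tfrac\tau2(1+\kappa)^3\|u-w^\star\|^2\le8(1+\kappa)^3\Delta/\Lambda^4\le\Delta/\Lambda.\qquad∎$$

**Lemma 4.**

*(a) For $|s|\le B_i$, we have $\mathbb E_\omega Q_{i,\omega}(s)=s$ and $\mathbb E_\omega Q_{i,\omega}(s)^2\le2s^2+4^{-J}B_i^2$.*

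*(b) For fixed $u,u'$, we have $\|\mathrm{rd}_t(u)-u\|\le\delta$ and $\Pr[\mathrm{rd}_t(u)\ne\mathrm{rd}_t(u')]\le d\|u-u'\|/\delta$.*

*Proof.* (a) The upper level is chosen with probability $(s-l)/(l'-l)$, and $l'-l\le\max\{|s|,2^{-J}B_i\}$.

(b) Each coordinate moves by at most $\delta/\sqrt d$. The two roundings differ in coordinate $j$ with probability at most $\sqrt d\,|u_j-u_j'|/\delta$. Sum over $j$ and apply Cauchy–Schwarz. ∎

### C.2 Main lemmas

We first analyze Algorithm 2 at a point that does not depend on the pool, following the argument of [10].

**Lemma 5.** *If $c\in\mathcal B$ is fixed and $P(c)\in\mathcal B$, then $\mathbb E\|\tilde P(c)-P(c)\|\le7\sqrt{1+\kappa}\,2^{-J}\rho$.*

*Proof.* Put $u^\circ=P(c)$, $\Psi=F_B+\frac\lambda2\|\cdot-c\|^2$ and $\epsilon(u)=\Psi(u)-\Psi(u^\circ)$. The vector $-\nabla\phi(u^\circ)$ is a subgradient of $\Psi-\phi$ at $u^\circ$. Lemma 3(a) and strong convexity therefore give

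$$\epsilon(u)\ge\mathcal D_\phi(u,u^\circ)\ge\tfrac\mu2\|\xi(u)-\xi(u^\circ)\|^2,\qquad\epsilon(u)\ge\tfrac\lambda2\|u-u^\circ\|^2.\tag{1}$$

Consider one batch with anchor $y$, and let $e_j=\hat g_j-\nabla\phi(u_{j-1})$. Both $y$ and $u_{j-1}$ lie in $\mathcal B$, so $|\xi_i(u_{j-1})-\xi_i(y)|\le B_i$. Both depend only on earlier pairs. Conditionally on those pairs, Lemma 4(a) gives $\mathbb Ee_j=0$ and

$$\mathbb E\|e_j\|^2\le\|A\|_F^2\Big(2\|\xi(u_{j-1})-\xi(y)\|^2+4^{-J}\sum_iB_i^2\Big).$$

By (1), this implies

$$\mathbb E\|e_j\|^2\le16S\big(\epsilon(u_{j-1})+\epsilon(y)\big)+144S^2\rho^24^{-J}.\tag{2}$$

Convexity and smoothness give

$$\phi(u_j)-\phi(u^\circ)\le\langle\nabla\phi(u_{j-1}),u_j-u^\circ\rangle+\tfrac S2\|u_j-u_{j-1}\|^2 .$$

Add the three-point inequality for the minimization defining $u_j$, tested at $u^\circ\in\mathcal B$. With $r_j=\|u_j-u^\circ\|^2$, we obtain

$$\begin{aligned}\epsilon(u_j)&\le128S(r_{j-1}-r_j)+\langle e_j,u^\circ-u_j\rangle-64S\|u_j-u_{j-1}\|^2\\&\le128S(r_{j-1}-r_j)+\langle e_j,u^\circ-u_{j-1}\rangle+\frac{\|e_j\|^2}{256S}.\end{aligned}$$

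By (1) and the choice of $m$, we have $128Sr_0\le256S\epsilon(y)/\lambda\le m\epsilon(y)/16$. Take expectations given the earlier batches, sum over $j$, and use (2) with $S\rho^2=\kappa\Delta$:

$$\frac{15}{16}\sum_{j=1}^m\mathbb E\,\epsilon(u_j)\le\frac{2m+1}{16}\,\epsilon(y)+\frac9{16}\,m\kappa\Delta4^{-J}.$$

By convexity, the next anchor $y^+$ satisfies $\mathbb E\,\epsilon(y^+)\le\frac15\epsilon(y)+\frac35\kappa\Delta4^{-J}$.

Initially $\epsilon(w_0)\le\Delta+18\lambda\rho^2\le10N^2\Delta$. After $J$ batches,

$$\mathbb E\,\epsilon(\tilde P(c))\le4^{-J}(10N^2+\kappa)\Delta .$$

Now (1) gives $\mathbb E\|\tilde P(c)-u^\circ\|^2\le4^{-J}(40+\kappa)\rho^2$, and the claim follows. ∎

The next lemma shows that the outer loop tolerates the rounding.

**Lemma 6.** *Suppose that $\|w_{t+1}-P(c_t)\|\le\delta$ for all $t$, with $c_t$ updated as in Algorithm 1. Then $c_t,P(c_t)\in\mathcal B$ for all $t$, and $\|w_{t_*}-w^\star\|\le4\rho/\Lambda^2$.*

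*Proof.* Let $\theta=1/N$ and

$$\mathcal E(c)=\min_u\Big\{F_B(u)+\tfrac\lambda2\|u-c\|^2\Big\}-F_B(w^\star).$$

This Moreau envelope is $\lambda$-smooth, has gradient $\lambda(c-P(c))$, and attains its minimum $0$ at $w^\star$. It is strongly convex with modulus $(1/\tau+1/\lambda)^{-1}\ge\tau/2=\lambda\theta^2$. Define

$$z_0=w_0,\qquad z_{t+1}=w_t+N(w_{t+1}-w_t),\qquad\Phi_t=\mathcal E(w_t)+\tfrac{\lambda\theta^2}2\|z_t-w^\star\|^2 .$$

Then $c_t-w_t=\theta(z_t-c_t)$.

Consider first an exact step $w_{t+1}=P(c_t)$. With $q=c_t-P(c_t)$ and $\bar z=(1-\theta)z_t+\theta c_t$, we have $z_{t+1}=\bar z-q/\theta$. Moreover,

$$\begin{aligned}\mathcal E(w_{t+1})&\le\mathcal E(c_t)-\tfrac\lambda2\|q\|^2,\\ \mathcal E(c_t)&\le(1-\theta)\mathcal E(w_t)+\lambda\theta\langle q,\bar z-w^\star\rangle-\tfrac{\lambda\theta^3}2\|c_t-w^\star\|^2,\\ \tfrac{\lambda\theta^2}2\|z_{t+1}-w^\star\|^2&=\tfrac{\lambda\theta^2}2\|\bar z-w^\star\|^2-\lambda\theta\langle q,\bar z-w^\star\rangle+\tfrac\lambda2\|q\|^2 .\end{aligned}$$

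The second line averages convexity at $w_t$ and strong convexity at $w^\star$, with weights $1-\theta$ and $\theta$. Adding the three lines and using convexity of the squared norm gives $\Phi_{t+1}\le(1-\theta)\Phi_t$.

Now move $w_{t+1}$ by at most $\delta$. Then $z_{t+1}$ moves by at most $N\delta$. Since $\|\nabla\mathcal E\|^2\le2\lambda\mathcal E$, the function $\sqrt{\mathcal E}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence

$$\sqrt{\Phi_{t+1}}\le(1-\theta/2)\sqrt{\Phi_t}+\sqrt\lambda\,\delta .$$

Lemma 3(b) gives $\Phi_0\le2\Delta$, so

$$\sqrt{\Phi_t}\le\Big(\sqrt2\,e^{-t/(2N)}+\frac1{2\Lambda^2}\Big)\sqrt\Delta .$$

Both $w_t$ and $z_t$ lie within $2\sqrt{\Phi_t/\tau}\le4\rho$ of $w^\star$. So does their convex combination $c_t$. So does $P(c_t)$, because $P$ is nonexpansive and fixes $w^\star$. By Lemma 3(b), all these points lie in $\mathcal B$. At $t=t_*$ the distance bound is at most $4\rho/\Lambda^2$. ∎

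In small dimension we use the classical center-of-gravity method.

**Lemma 7.** *A point $u$ with $G(\xi(u))\le\Delta/\Lambda$ can be found deterministically in $O(Dd\log\Lambda)$ rounds.*

*Proof.* Keep a convex body, initially $\mathcal B$. At its centroid $c$, stop if $G(\xi(c))\le\Delta/\Lambda$. Otherwise compute

$$c^+=\operatorname{prox}_{f^*/S}\big(c-\nabla\phi(c)/S\big),$$

and intersect the body with $\{u:\langle c-c^+,u-c\rangle\le0\}$. Each step takes $O(D)$ rounds.

The map $c\mapsto c^+$ fixes $w^\star$ and is Lipschitz with constant $\kappa/(1+\kappa)$. Thus

$$\langle c-c^+,c-w^\star\rangle\ge\frac{\|c-w^\star\|^2}{1+\kappa},\qquad\|c-c^+\|\le2\|c-w^\star\| .$$

If the test fails, Lemma 3(c) gives $\|c-w^\star\|>4\rho/\Lambda^2$. The cut then keeps the ball of radius $4\rho/\Lambda^3$ around $w^\star$, which lies in $\mathcal B$. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume [19]. There are therefore $O(d\log\Lambda)$ cuts. ∎

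**Proof of Lemma 1.** If $d<N\ln\Lambda$, apply Lemma 7. Assume from now on that $d\ge N\ln\Lambda$.

*Accuracy.* Define an ideal run $(w_t^\circ,c_t^\circ)$ of Step 3 that uses $P$ in place of $\tilde P$, with the same shifts $\zeta_t$. Lemma 6 applies to it. The point $c_t^\circ$ depends only on $\zeta_0,\dots,\zeta_{t-1}$, so it is independent of the pool and of $\zeta_t$. By Lemmas 4(b) and 5,

$$\Pr\big[\mathrm{rd}_t(\tilde P(c_t^\circ))\ne\mathrm{rd}_t(P(c_t^\circ))\big]\le21\,d\sqrt{1+\kappa}\,N^2\Lambda^22^{-J}\le\frac1{t_*\Lambda}.$$

With probability at least $1-1/\Lambda$, none of these $t_*$ events occurs. Given the pool, $\tilde P$ is a deterministic map, so induction on $t$ shows that the real run then equals the ideal run. Lemmas 6 and 3(c) give $G(x^+)\le\Delta/\Lambda$ in this case. Step 4 always ensures $G(x^+)\le\Delta$. Hence $\mathbb E\,G(x^+)\le2\Delta/\Lambda$.

*Rounds.* We have $J=O(\log\Lambda)$, and $m=O(DN)$ because $\kappa\le DN^3$. By Lemma 2, reading and publishing the pool takes $O(D+mJ)$ rounds. Each batch in each call of Algorithm 2 needs one sum and $m(2J+2)$ table entries. This takes $O(D+mJ/d)=O(D)$ rounds. There are $t_*J$ such batches. Each shift and each evaluation of $G$ takes $O(D)$ further rounds. The total is $O(mJ+t_*JD)=O(DN\log^2\Lambda)$. ∎

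### C.3 Main theorems

**Proof of Theorem 1.** Since $\Lambda\ge4$, each stage multiplies the expected gap by at most $\Lambda^{-1/2}$. So $\lceil2\ln(G(0)/\varepsilon)/\ln\Lambda\rceil$ stages suffice. Multiply by the cost in Lemma 1, and use $DN=2D+D^{2/3}\kappa^{1/3}$. The spectral form follows from Appendix B. ∎

**Proof of Theorem 2.** Let $g=\sum_ig_i$, and let $\tilde g$ be its regularized version. The latter has modulus $\varepsilon/(nL^2)$, so its condition number is $\kappa_\varepsilon$. From $g\le\tilde g\le g+\varepsilon/2$ we get $\tilde g^*\le g^*\le\tilde g^*+\varepsilon/2$. The regularized gap $\tilde G$ therefore satisfies $G\le\tilde G+\varepsilon/2$ and $\tilde G(0)\le G(0)$. If $\tilde G(0)\le\varepsilon/2$, the starting point suffices. Otherwise apply Theorem 1 with accuracy $\varepsilon/2$. ∎

## D Proof of the lower bound

In this appendix, $^*$ denotes the conjugate transpose. We use two published facts about a Haar-distributed unitary $Y\in\mathbb U(q)$.

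- **(F1)** $\mathbb E|\operatorname{tr}Y^j|^2=\min\{j,q\}$ for $j\ge1$ [20].
- **(F2)** For smooth $F$, we have $\mathbb E|F(Y)-\mathbb EF(Y)|^2\le\frac{C}{q}\mathbb E\|\nabla F(Y)\|^2$, with the Hilbert–Schmidt metric and an absolute constant $C$. This is the Poincaré inequality implied by the logarithmic Sobolev inequality of [21].

### D.1 The instance

Fix integers $p\ge\nu\ge2$ with $p\ge2000T$, and put $r=1-1/\nu$. Let $U,V\in\mathbb U(p)$ be independent Haar matrices, and let $b$ be an independent uniform unit vector in $\mathbb C^p\oplus0$. Define

$$X=\begin{pmatrix}0&V\\U&0\end{pmatrix},\qquad A=I-rX,\qquad f(v)=\tfrac12\|v-b\|^2,\qquad h=A^{-1}b .$$

We identify $\mathbb C^{2p}$ with $\mathbb R^{4p}$. Then $d=n=4p$, $\tau=1$, $\|A\|_F^2\le8p$, and

$$f(Ax)\ge\frac{\|x-h\|^2}{2\nu^2}.\tag{3}$$

Two nodes at distance $D$ hold the two block columns of $A$, and the other nodes hold none. Both Gram matrices equal $(1+r^2)I$. A product at the first node is determined by one product with $U$ or $U^*$, which we call a query. The same holds for $V$ at the second node.

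**Turns.** Split time into blocks of $D$ rounds. No answer obtained at one of the two nodes can affect the other's queries within the same block. We may therefore order the queries into $2\lceil T/D\rceil$ *turns*, in each of which only one matrix is queried, adaptively. Let $\mathcal F$ denote the history at the end of a turn, including $b$ and the protocol's random seed.

**Conditional law.** Given $\mathcal F$, the matrices $U$ and $V$ are known on subspaces $S_U$ and $S_V$ of dimension at most $s:=2T\le p/1000$. Their restrictions to $S_U^\perp$ and $S_V^\perp$ are independent Haar isometries onto $(US_U)^\perp$ and $(VS_V)^\perp$. This follows by induction on the queries: revealing one row or column of a Haar unitary, in bases chosen beforehand, leaves the remainder Haar.

Let $\Pi$ be the projection onto $S_U\oplus S_V$, and let $M=X\Pi$ be the known part of $X$. For a contraction $Z$, put $R(Z)=(I-rZ)^{-1}$ and $\mathcal K(Z)=R(Z)+R(Z)^*-I$. Direct multiplication gives

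$$\mathcal K(Z)=R(Z)^*(I-r^2Z^*Z)R(Z)=R(Z)(I-r^2ZZ^*)R(Z)^*.\tag{4}$$

Given $\mathcal F$, the law of $X-M$ is invariant under multiplication by $e^{i\vartheta}$. Averaging over $\vartheta$ removes every term of the Neumann series that contains $X-M$. Therefore

$$\mathbb E[R(X)\mid\mathcal F]=R(M),\qquad\mathbb E[\mathcal K(X)\mid\mathcal F]=\mathcal K(M).\tag{5}$$

### D.2 Main lemmas

**Lemma 8.** *Let $\alpha=b^*\mathcal K(M)b$ and $\gamma=\operatorname{tr}\mathcal K(M)/(2p)$. Then $\mathbb E[\alpha\gamma]\le5$. Moreover, $H:=\mathbb E\|h\|^2=(1-r^2)^{-1}\in[\nu/2,\nu]$, and $\mathbb E\|h\|^4\le5H^2$.*

*Proof.* For a fixed unit vector $e$ in either block,

$$e^*\mathcal K(X)e=1+2\operatorname{Re}\sum_{j\ge1}r^{2j}e^*Y^je,$$

where $Y=VU$ or $Y=UV$ is Haar. By phase invariance, the terms have mean zero and are orthogonal. By conjugation invariance we may average $e$ over the sphere, and (F1) gives

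$$\mathbb E|e^*Y^je|^2=\frac{p+\mathbb E|\operatorname{tr}Y^j|^2}{p(p+1)}\le\frac2p .$$

So $e^*\mathcal K(X)e$ has mean $1$ and second moment at most $1+4\nu/p\le5$. By (5) and Jensen's inequality, $\mathbb E\alpha^2\le5$ and $\mathbb E\gamma^2\le5$. Cauchy–Schwarz gives the first claim. The others follow from (4), which gives $(1-r^2)\|h\|^2=b^*\mathcal K(X)b$. ∎

**Lemma 9.** *Let $p-s\le q\le p$, and let $\Gamma\in\mathbb C^{q\times q}$ have rank at most $s$ and norm at most $r$. For Haar $Y\in\mathbb U(q)$ and fixed vectors $a,v$, the vector $y=Y(I-\Gamma Y)^{-1}a$ satisfies*

$$\mathbb Ey=0,\qquad\mathbb E|v^*y|^2\le C_1\|v\|^2\|a\|^2/p,$$

*where $C_1$ is an absolute constant.*

*Proof.* The mean vanishes by phase invariance. The differential of $y$ is

$$(I-Y\Gamma)^{-1}\,dY\,(I-\Gamma Y)^{-1}a .$$

The two inverses are unitarily conjugate, so they have a common norm $\sigma$, and $\sigma\le\nu\le p$. By (F2), it suffices to show that $\mathbb E\sigma^4=O(1)$.

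Take $1/4$-nets, each of size at most $9^{2s}$, of the unit spheres in the ranges of $\Gamma^*$ and $\Gamma$. If $|u^*Yu'|\le1/4$ for all pairs of net points, then $\|\Gamma Y\Gamma\|\le1/2$. In that case

$$\sigma=\big\|(I+\Gamma Y)\big(I-(\Gamma Y)^2\big)^{-1}\big\|\le4 .$$

A given pair fails with probability $(15/16)^{q-1}$. Some pair fails with probability at most $9^{4s}e^{-(q-1)/16}\le2e^{-p/20}$. Hence $\mathbb E\sigma^4\le256+2p^4e^{-p/20}=O(1)$. ∎

The next lemma is the main step. A turn explains only a constant amount of the variance of $h$, however many of the queries it uses.

**Lemma 10.** *Each turn increases $\mathbb E\big\|\mathbb E[h\mid\mathcal F]\big\|^2$ by at most $10C_1$.*

*Proof.* Suppose that $U$ is queried. The argument for $V$ is identical. Let $\mathcal F$ and $M$ refer to the start of the turn, and write $R=R(M)$.

Let $E_1$ and $E_2$ have orthonormal columns spanning $S_U^\perp\oplus0$ and $0\oplus(US_U)^\perp$. Revealing all of $U$ would replace $M$ by $\tilde M=M+E_2YE_1^*$, where $Y$ is Haar given $\mathcal F$. The history after the turn is a function of $\mathcal F$ and $U$. As in (5), $\mathbb E[h\mid\mathcal F,U]=R(\tilde M)b$. By Jensen's inequality, it suffices to bound $\mathbb E\|R(\tilde M)b\|^2-\mathbb E\|Rb\|^2$.

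Put $a=E_1^*Rb$ and $\Gamma=rE_1^*RE_2$. We check the hypotheses of Lemma 9.

*Rank.* We have $R=I+rRM$ and $E_1^*E_2=0$, and $ME_2$ has rank at most $\dim S_V$. So $\operatorname{rank}\Gamma\le s$.

*Norm.* If $u=RE_2z$, then $u=E_2z+rMu$ is an orthogonal decomposition. Hence $\|u\|^2=\|z\|^2+r^2\|\Pi u\|^2$, and $\|E_1^*u\|^2\le\|u\|^2-\|\Pi u\|^2\le\|z\|^2$. So $\|\Gamma\|\le r$.

The resolvent identity now gives

$$R(\tilde M)b=Rb+rRE_2\,y,\qquad y=Y(I-\Gamma Y)^{-1}a .$$

Since $E_1E_1^*\preceq I-r^2M^*M$ and $E_2E_2^*\preceq I-r^2MM^*$, identity (4) yields $\|a\|^2\le\alpha$ and $\|RE_2\|_F^2\le2p\gamma$. Applying Lemma 9 to each row of $RE_2$, we get

$$\mathbb E\big[\|R(\tilde M)b\|^2\mid\mathcal F\big]\le\|Rb\|^2+2C_1\alpha\gamma .$$

Take expectations and use Lemma 8. ∎

### D.3 Proof of Theorem 3

Choose $\nu=\lceil4+160C_1T/D\rceil$, $p=\max\{\nu,2000T\}$ and $\varepsilon=1/(32\nu)$. Then $\nu=\Theta(T/D)$ and $p=\Theta(T)$.

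Before any query, the conditional mean of $h$ is $b$, which has norm $1$. There are at most $4T/D$ turns. By Lemma 10, the final history $\mathcal F$ satisfies

$$\mathbb E\big\|\mathbb E[h\mid\mathcal F]\big\|^2\le1+40C_1T/D\le\nu/4\le H/2 .$$

The output $\hat x$ is determined by $\mathcal F$, so

$$\mathbb E\|\hat x-h\|^2\ge\mathbb E\big\|h-\mathbb E[h\mid\mathcal F]\big\|^2\ge H/2.\tag{6}$$

**(a)** Take $g_i(x_i)=\frac\mu2x_i^2$ with $\mu=1/(4\nu^2)$. Then $\kappa\le32p\nu^2=O(T^3/D^2)$, and $\min F_A\le F_A(h)=\|h\|^2/(8\nu^2)$. By (3) and (6),

$$\mathbb E[F_A(\hat x)-\min F_A]\ge\frac H{4\nu^2}-\frac H{8\nu^2}\ge\frac1{16\nu}\ge\varepsilon .$$

**(b)** Let $g_i$ be the indicator of $[-L,L]$, with $L^2=640\nu(1+\ln p)/p$. Then

$$\kappa_\varepsilon=O(p\nu^2\log p)=O\big(T^3\log(2T)/D^2\big).$$

The law of $h$ is invariant under $\mathbb U(p)\times\mathbb U(p)$. A uniform unit vector $u\in\mathbb C^p$ has $\mathbb E\max_j|u_j|^2\le(1+\ln p)/p$. By Markov's inequality, the event $\mathcal G$ that $h$ lies in the box has probability at least $1-1/640$. On $\mathcal G$ we have $\min F_A=0$.

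Let $h'$ be a conditionally independent copy of $h$ given $\mathcal F$, with corresponding event $\mathcal G'$. By (6) and Lemma 8, $\mathbb E\|h-h'\|^2\ge H$ and $\mathbb E\|h-h'\|^4\le80H^2$. The triangle inequality and Cauchy–Schwarz give

$$4\,\mathbb E\big[\|\hat x-h\|^2\mathbf 1_{\mathcal G}\big]\ge\mathbb E\big[\|h-h'\|^2\mathbf 1_{\mathcal G\cap\mathcal G'}\big]\ge H-\sqrt{80H^2\cdot\tfrac2{640}}=\frac H2 .$$

Suboptimality is nonnegative outside $\mathcal G$. Hence (3) gives $\mathbb E[F_A(\hat x)-\min F_A]\ge H/(16\nu^2)\ge\varepsilon$. ∎

## E Details regarding the quadratic extension

Let each $g_i$ be quadratic with curvature $\mu_i\ge\mu$. Then $\phi$ has constant Hessian $\Sigma=\sum_iA_iA_i^\top/\mu_i$, and $\operatorname{tr}\Sigma\le S$.

Replace each element of the pool by $z=\sum_i\eta_iA_i/\sqrt{\mu_i}$, where the $\eta_i$ are independent standard Gaussians drawn by the owners. By Lemma 2, the $mJ$ sums take $O(D+mJ)$ rounds. In Algorithm 2, use

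$$\hat g_j=\nabla\phi(y)+z\langle z,v\rangle,\qquad v=u_{j-1}-y .$$

Since $z\sim\mathcal N(0,\Sigma)$, this estimate is unbiased. By (1),

$$\mathbb E\|z\langle z,v\rangle\|^2=\operatorname{tr}(\Sigma)\,v^\top\Sigma v+2v^\top\Sigma^2v\le3S\,v^\top\Sigma v\le12S\big(\epsilon(u_{j-1})+\epsilon(y)\big).$$

Thus (2) holds, and the rest of the proof of Theorem 1 is unchanged.
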